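# A Short Convergence Proof for the Bertsekas–Yu Asynchronous Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**— Bertsekas and Yu proposed a distributed policy iteration algorithm in which each policy evaluation is capped by the outcome of the latest policy improvement. They proved that it converges under total asynchronism for any monotone dynamic programming model, provided it starts between a subsolution and a supersolution from which value iteration converges to the optimal cost. We give a short, self-contained proof under the same assumptions. The idea is to regard the cap as one more delay. The algorithm then becomes value iteration, with the Bellman mapping written as $TJ=\min\{TJ,T_\mu J\}$ and the two occurrences of $J$ read at different times. Under additional boundedness and translation conditions, the argument also covers the interpolated variation of the algorithm.

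## I. INTRODUCTION

A dynamic programming (DP) problem can be divided among several processors by giving each of them part of the state space. The computation is called totally asynchronous when the processors work at arbitrary rates and use each other's results with unbounded delays. One asks only that no processor stop and that old information eventually go out of use. The study of such iterations goes back to Chazan and Miranker [ChM69] and Baudet [Bau78]. Bertsekas [Ber82] established the convergence of asynchronous value iteration for monotone DP models, and then extracted a general convergence theorem based on nested sets ([Ber83]; see also [BeT89], Chapter 6).

Policy iteration is more delicate. It mixes applications of the Bellman mapping $T$ (policy improvements) with cheaper applications of the mapping $T_\mu$ of the current policy $\mu$ (policy evaluations). Williams and Baird [WiB93] showed that its asynchronous form can oscillate, even for a finite discounted problem without delays. Bertsekas and Yu [BeY10] repaired this by storing the outcome $V$ of the latest improvement and replacing the evaluation $T_\mu J$ by $\min\{V,T_\mu J\}$. Their main theorem ([BeY10], Prop. 4.1) concerns a monotone model with a subsolution $\underline J$ and a supersolution $\overline J$ from which value iteration converges to the optimal cost $J^*$. It states that the totally asynchronous iterates $J^t$ and $V^t$, if started between $\underline J$ and $\overline J$, converge pointwise to $J^*$.

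The proof in [BeY10] introduces a third sequence $W^t$ and constructs two interlaced families of times. It then carries four two-sided estimates through an induction: one each for $J^t$, $V^t$, $W^t$, and the delayed copies of $J^t$. Other analyses of algorithms of this type use more structure. The papers [BeY12] and [YuB13] treat finite discounted and stochastic shortest path problems. The account in [Ber22], Section 2.6.3, assumes a contraction, passes to pairs of costs and Q-factors, and invokes the general asynchronous convergence theorem. We know of no earlier proof at the generality of [BeY10] that is simpler than the original.

Our proof makes two simplifications:

(a) *The cap is eliminated as a separate variable.* Once a processor has made an improvement, its values satisfy
$$V^t=TY,\qquad J^t=\min\{TY,\,T_\mu Y'\}, \tag{1.1}$$
where $Y$ and $Y'$ are two delayed copies of $J$. This formula holds whether the processor has just improved, evaluated, or been idle.

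(b) *A single estimate is propagated, and it involves $J^t$ alone.* The minimum in Eq. (1.1) is monotone in $(Y,Y')$, and it equals $TY$ when $Y'=Y$, whatever the policy. Hence eventual bounds $A\le J^t\le B$ at once give eventual bounds $TA\le J^t\le V^t\le TB$. No auxiliary sequence, construction of times, or outside convergence theorem is needed.

Several ingredients are borrowed. Squeezing the iterates between $T^k\underline J$ and $T^k\overline J$ is the method of [Ber82], and is also used in [BeY10]. The closest precursor of Eq. (1.1) is inequality (4.6) of [BeY10], which compares $J$ with $V$ and $W$ at evaluation times. The value iteration character of capped evaluation is known from its Q-factor forms [BeY12], [YuB15]. Iterations with several separately delayed arguments are Baudet's iterations "with memory" [Bau78], which he studied for contractions. What we add is the observation that the algorithm is exactly such an iteration, and the short proof that results.

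Sections II and III describe the model and the assumptions. Section IV contains the algorithm and the proof, and Section V treats the interpolated variation.

## II. THE ABSTRACT DP MODEL

As in [BeY10], the model is that of [Ber77] and [BeS78]. There is an arbitrary set $X$ of states, and a nonempty control set $U(x)$ for each $x\in X$. A *policy* $\mu$ selects a control $\mu(x)\in U(x)$ at each state. We write $F$ for the set of functions from $X$ to $[-\infty,\infty]$. Inequalities, minima, and limits of functions are pointwise, and
$$[A,B]=\{J\in F\mid A\le J\le B\}.$$

The problem is specified by a subset $\overline F\subset F$ and by values $H(x,u,J)\in[-\infty,\infty]$, given for $x\in X$, $u\in U(x)$, and $J\in F$. These define
$$(TJ)(x)=\min_{u\in U(x)}H(x,u,J),\qquad (T_\mu J)(x)=H\big(x,\mu(x),J\big),$$
where the minimum is assumed to be attained. The goal is a fixed point of $T$ in $\overline F$. By definition $TJ\le T_\mu J$, that is,
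$$TJ=\min\{TJ,\,T_\mu J\}\qquad\text{for every } J\in F \text{ and every policy }\mu. \tag{2.1}$$

**Example 2.1: (Discounted Problems)** A finite Markovian decision problem with transition probabilities $p_{xy}(u)$, costs $g(x,u,y)$, and discount factor $\alpha\in(0,1)$ corresponds to
$$H(x,u,J)=\sum_y p_{xy}(u)\big(g(x,u,y)+\alpha J(y)\big),$$
with $\overline F$ the set of real-valued functions. Shortest path, semi-Markov, minimax, and aggregation examples appear in [BeY10], Section II. □

The states are partitioned into nonempty sets $X_1,\ldots,X_n$, and processor $i$ is responsible for $X_i$. At each time $t=0,1,\ldots$, the processors jointly hold two functions $J^t,V^t\in F$ and a policy $\mu^t$. Processor $i$ sees the delayed function $J^{i,t}$ given by
$$J^{i,t}=J^{\tau_{ij}(t)}\quad\text{on } X_j,\qquad j=1,\ldots,n, \tag{2.2}$$
where the $\tau_{ij}(t)$ are integers with $0\le\tau_{ij}(t)\le t$. It makes improvements at the times in a set $\overline{\mathbf T}_i$, and evaluations at the times in a disjoint set $\mathbf T_i$.

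## III. CONVERGENCE ASSUMPTIONS

The assumptions are those of [BeY10]. The condition on $V^0$, which is stated there with the algorithm, is included here in Assumption 3.2.

**Assumption 3.1: (Monotonicity)**

(a) *If $J,J'\in\overline F$ and $J\le J'$, then $H(x,u,J)\le H(x,u,J')$ for all $x\in X$ and $u\in U(x)$.*

(b) *Exactly one function $J^*\in\overline F$ satisfies $J^*=TJ^*$.*

(c) *The set $\overline F$ contains an interval $S=[\underline J,\overline J]$ such that $\underline J\le T\underline J\le T\overline J\le\overline J$, and both $T^k\underline J$ and $T^k\overline J$ converge to $J^*$ as $k\to\infty$.*

**Assumption 3.2: (Initial Conditions)** *Both $J^0$ and $V^0$ belong to $S$.*

**Assumption 3.3: (Total Asynchronism)** *Every set $\overline{\mathbf T}_i$ is infinite, and $\tau_{ij}(t)\to\infty$ as $t\to\infty$ for all $i,j$.*

By Assumption 3.1(a), $T$ and all $T_\mu$ are monotone on $\overline F$. By Assumption 3.1(c), $T$ therefore maps $S$ into itself.

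## IV. POLICY ITERATION AS VALUE ITERATION WITH TWO DELAYS

The algorithm of [BeY10] starts from an arbitrary policy $\mu^0$. At time $t$, processor $i$ acts as follows.

(a) *Policy improvement.* If $t\in\overline{\mathbf T}_i$, it sets
$$J^{t+1}=V^{t+1}=TJ^{i,t}\quad\text{on } X_i, \tag{4.1}$$
and for each $x\in X_i$ it takes $\mu^{t+1}(x)$ to be a minimizer of $H(x,u,J^{i,t})$ over $u\in U(x)$.

(b) *Policy evaluation.* If $t\in\mathbf T_i$, it sets
$$J^{t+1}=\min\{V^t,\,T_{\mu^t}J^{i,t}\}\quad\text{on } X_i. \tag{4.2}$$

(c) Every value of $J$, $V$, or $\mu$ that is not assigned in (a) or (b) is carried over to time $t+1$.

**Proposition 4.1** (Bertsekas and Yu): *If Assumptions 3.1–3.3 hold, then $J^t(x)\to J^*(x)$ and $V^t(x)\to J^*(x)$ for every $x\in X$.*

**Proof:** The iterates never leave $S$. Indeed, if those up to time $t$ are in $S$, then so are $J^{i,t}$ and $TJ^{i,t}$. So is the minimum in Eq. (4.2), because $V^t\in S$ and $T_{\mu^t}J^{i,t}\ge TJ^{i,t}\ge\underline J$.

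Consider a processor $i$ at a time $t$ after its first improvement. Let $s$ be the time of its last improvement before $t$, let $r\ge s$ be the time of its last update of either kind before $t$, and put $\mu=\mu^r$. Then
$$V^t=TJ^{i,s},\qquad J^t=\min\{TJ^{i,s},\,T_\mu J^{i,r}\}\qquad\text{on } X_i. \tag{4.3}$$
The first equality holds because only improvements change $V$. The second is then Eq. (4.2) if $r>s$, and is Eq. (4.1) combined with Eq. (2.1) if $r=s$.

Suppose now that $A,B\in S$ and that $A\le J^t\le B$ for all large $t$. By Assumption 3.3, the times $s$ and $r$ tend to infinity with $t$, and hence so do all $\tau_{ij}(s)$ and $\tau_{ij}(r)$. Thus $J^{i,s}$ and $J^{i,r}$ lie in $[A,B]$ for all large $t$, and Eq. (4.3) and monotonicity give
$$TA=\min\{TA,\,T_\mu A\}\le J^t\le V^t\le TB \tag{4.4}$$
on $X_i$. There are finitely many processors, so $TA\le J^t\le V^t\le TB$ on all of $X$ for all large $t$.

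Applying this implication $k\ge1$ times, beginning with $A=\underline J$ and $B=\overline J$, we obtain
$$T^k\underline J\le J^t\le V^t\le T^k\overline J\qquad\text{for all large } t. \tag{4.5}$$
Both outer terms converge to $J^*$ by Assumption 3.1(c). **Q.E.D.**

The proof uses only order, so infinite state spaces and infinite costs need no separate treatment. Like the proof in [BeY10], it is valid for any choice of the policies $\mu^t$. It also shows where the cap enters. Without it, an evaluation would give $J^t=T_\mu J^{i,r}$ on $X_i$. The lower bound in Eq. (4.4) would survive, but the upper bound would become $T_\mu B$, which may exceed $TB$.

One might try to avoid the repeated application of Eq. (4.4) by passing to the limit in Eq. (4.3) and using the uniqueness of the fixed point. This is not enough, because $T$ need not be continuous. Take one state, one control, and $\overline F=S=[0,2]$, with $TJ=0$ for $J\le1$ and $TJ=(J+1)/2$ for $J>1$. Then $T$ is monotone and its only fixed point is $0$, yet value iteration from $2$ converges to $1$. Every part of Assumption 3.1 holds here except $T^k\overline J\to J^*$, so any proof must use that condition.

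## V. THE INTERPOLATED VARIATION

The cap can slow the algorithm when the iterates need to increase. For this reason [BeY10], Section V, also considers evaluations that may exceed the cap. Given stepsizes $\gamma_t\in(0,1]$ with $\gamma_t\to0$, the rule used there amounts to replacing Eq. (4.2) by
$$J^{t+1}=(1-\gamma_t)\min\{V^t,\,T_{\mu^t}J^{i,t}\}+\gamma_t\,T_{\mu^t}J^{i,t}\quad\text{on } X_i. \tag{5.1}$$

Let $\mathbf 1$ be the constant function with value 1. The next result is Prop. 5.1 of [BeY10], except that we list the condition $J+c\mathbf 1\in\overline F$ among the hypotheses. That condition is absent from the original statement, but the original proof applies monotonicity to such functions in deriving its Eq. (5.12). It is automatic when $\overline F$ contains all bounded functions.

**Proposition 5.1:** *Suppose that Assumptions 3.1–3.3 hold, that $\underline J$ and $\overline J$ are bounded, and that for all $J\in S$, all policies $\mu$, and all $c\ge0$,*
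$$T_\mu J\le\overline J,\qquad J+c\mathbf 1\in\overline F,\qquad T(J+c\mathbf 1)\le TJ+c\mathbf 1. \tag{5.2}$$
*Then the algorithm with evaluation rule (5.1) satisfies $J^t(x)\to J^*(x)$ and $V^t(x)\to J^*(x)$ for every $x\in X$.*

**Proof:** Each $T_\mu$ now maps $S$ into itself, and $S$ is convex, so the iterates stay in $S$ as before. Take $i,t,s,r,\mu$ as in Eq. (4.3), and put
$$M=\min\{TJ^{i,s},\,T_\mu J^{i,r}\},\qquad \Delta=\sup_{x\in X}\big(\overline J(x)-\underline J(x)\big).$$
On $X_i$, the difference $J^t-M$ is zero if $r=s$, and equals $\gamma_r(T_\mu J^{i,r}-M)$ if $r>s$. Therefore
$$V^t=TJ^{i,s},\qquad M\le J^t\le M+\gamma_r\Delta\mathbf 1\qquad\text{on } X_i. \tag{5.3}$$

Suppose that $A,B\in S$ have the following property: for every $c>0$, we have $J^t\in[A,B+c\mathbf 1]$ for all large $t$. Fix $c>0$. For all large $t$, Assumption 3.3 gives $J^{i,s},J^{i,r}\in[A,B+c\mathbf 1]$ and $\gamma_r\Delta\le c$. By monotonicity and Eqs. (2.1) and (5.2),
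$$TA\le M\le V^t\le T(B+c\mathbf 1)\le TB+c\mathbf 1\qquad\text{on } X_i.$$
Combining this with Eq. (5.3) for each of the $n$ processors, we see that $J^t$ and $V^t$ lie in $[TA,TB+2c\mathbf 1]$ for all large $t$. Since $c$ is arbitrary, the pair $TA,TB$ inherits the property.

Starting from $\underline J,\overline J$, we conclude that for every $k\ge1$ and $c>0$, both $J^t$ and $V^t$ eventually lie in $[T^k\underline J,\,T^k\overline J+c\mathbf 1]$. The result follows from Assumption 3.1(c). **Q.E.D.**

## VI. CONCLUDING REMARKS

Once each processor has made an improvement, the Bertsekas–Yu algorithm is an asynchronous value iteration for the equation $J=\min\{TJ,T_\mu J\}$, with the two terms delayed separately. This is Bellman's equation for every $\mu$. Under the original Assumptions 3.1–3.3, convergence thus reduces to the formula (4.3) and the chain of inequalities (4.4). Under the further hypotheses of Prop. 5.1, interpolation only adds a vanishing error to that formula.
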